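\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PHL}{\ensuremath{\mathtt{PHL}}}
\newcommand{\THL}{\ensuremath{\mathtt{THL}}}
\newcommand{\PRHL}{\ensuremath{\mathtt{PRHL}}}
\newcommand{\TRHL}{\ensuremath{\mathtt{TRHL}}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cskip}{\mathtt{skip}}
\newcommand{\while}[2]{\mathtt{while}\;#1\;\mathtt{do}\;#2}
\newcommand{\cond}[3]{\mathtt{if}\;#1\;\mathtt{then}\;#2\;\mathtt{else}\;#3}
\newcommand{\HT}[3]{\{#1\}\,#2\,\{#3\}}
\newcommand{\RT}[3]{{[#1]}\,#2\,{[#3]}}
\newcommand{\ET}[3]{(#1)\,#2\,(#3)}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\post}{\mathsf{post}}
\newcommand{\SP}{\mathsf{sp}}
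\newcommand{\len}{\mathsf{len}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\by}[1]{\xleftarrow{\text{#1}}}
\newcommand{\proofcase}[1]{\par\smallskip\noindent\textbf{Case} #1\textbf{:}}

\title{Cyclic Proofs in Hoare Logic and its Reverse\\ from Control-Flow Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, common proof of soundness and relative completeness for corrected versions of the cyclic systems of Brotherston, Le, Desai and Oda for partial and total Hoare logic and reverse Hoare logic. Some correction is unavoidable, since the published system for partial reverse Hoare logic is unsound. We strengthen its global condition, and we also repair the definitions of traces and the treatment of fresh variables.

Our proof uses the control-flow graph of a program as the skeleton of its cyclic proof. For any first-order assertion language, every axiomatically provable triple has a cyclic proof. If the language contains arithmetic and has terms for its definable functions, then every valid triple has one, by a direct construction that needs no completeness theorem for an axiomatic system.
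\end{abstract}

\section{Introduction}
\label{sec:intro}

A triple $\HT PCQ$ of Hoare logic~\cite{Hoare} says that $Q$ contains every result of running the program $C$ from a state in $P$. A triple $\RT PCQ$ of reverse Hoare logic~\cite{dVK}, also called incorrectness logic~\cite{OHearn}, says that every state in $Q$ is such a result. Depending on how divergence is treated, one obtains partial and total Hoare logic (\PHL, \THL) and partial and total reverse Hoare logic (\PRHL, \TRHL).

Axiomatic proof systems handle loops by invariants and termination measures. Cyclic systems~\cite{Brotherston,BBC} unfold them instead, and allow a proof to be a finite graph whose infinite paths meet a global condition. Brotherston, Le, Desai and Oda~\cite{BLDO} give a cyclic system for each of the four logics. Their main result is that these systems are sound and prove everything that the axiomatic systems prove. They argue separately for the two kinds of triple. Each kind has a lemma on invalid paths and a rule-by-rule translation, generalised over continuations, which keeps track of open leaves and strongly connected subgraphs. For completeness with respect to validity, they rely on completeness of the axiomatic systems, which they leave as a conjecture for \PRHL.

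In this paper we prove the following.

\begin{theorem}
\label{thm:main}
In each of \PHL, \THL, \PRHL\ and \TRHL, with the systems of~\cite{BLDO} corrected as below:
\begin{enumerate}
\item[(i)] every triple with a cyclic proof is valid;
\item[(ii)] every axiomatically provable triple has a cyclic proof;
\item[(iii)] if the assertion language contains $+$ and $\times$ and has a term for each function it defines, then every valid triple has a cyclic proof.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) correspond to Theorems 4.7, 5.5 and Theorems 4.9, 5.7 of~\cite{BLDO}, and need no expressiveness assumption. Those theorems cannot all be proved exactly as printed, and we make three corrections.
\begin{enumerate}
\item \emph{The global condition for \PRHL.} Soundness is false for the published condition (Example~\ref{ex:unsound}), so we strengthen it. Parts (ii) and (iii) then hold for the published condition as well.
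\item \emph{Traces.} For Hoare triples we follow Simpson's definition~\cite{Simpson}, which~\cite{BLDO} adopts with two slips. The printed definition for reverse triples is not well formed, and we replace it by the same definition read in postconditions (Remark~\ref{rem:trace}).
\item \emph{Fresh variables.} We restore Floyd's existential quantifier where the assignment rules need it, and we state as a rule a step that~\cite{BLDO} uses informally to record the value of a term (Remark~\ref{rem:fresh}).
\end{enumerate}

Soundness is the usual argument by infinite descent~\cite{Brotherston,Simpson}, carried out once for both kinds of triple. The main simplification is in completeness. A program's control-flow graph already contains all the cycles that a proof needs. Annotating it in the manner of Floyd~\cite{Floyd} gives a pre-proof as soon as three entailments hold, and reversing those entailments gives the conditions for reverse triples. For (ii), an axiomatic Hoare proof supplies an annotation directly, while the axiomatic reverse proofs of~\cite{BLDO} turn out to need no cycles at all. For (iii), we exhibit an annotation in which all three entailments are equivalences, so that it serves in both directions.

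Section~\ref{sec:pl} describes programs and their graphs, and Section~\ref{sec:logic} recalls the four logics. Section~\ref{sec:cyclic} defines cyclic proofs and proves (i). Section~\ref{sec:complete} proves (ii) and (iii), and Section~\ref{sec:conc} discusses related and future work.

\section{Programming language}
\label{sec:pl}

A \emph{state} $\sigma$ maps an infinite set of variables to $\N$. Expressions $E$ are first-order terms, including numerals, and conditions $B$ are Boolean combinations of equations and inequalities. Programs are given by
\[
C ::= \cskip \mid x:=E \mid C;C \mid \cond BCC \mid \while BC .
\]
We write $\var(\cdot)$ for the variables of a program or term. Sequencing is associative. As in~\cite{BLDO}, we may read $C$ as $C;\cskip$, and we do so once at the outset.

The \emph{control-flow graph} of $C$ has a vertex for each occurrence of a skip, assignment, conditional or loop in $C$, and an exit vertex for the appended $\cskip$. We denote a vertex by the program $D$ that remains to be run from it. Thus the first vertex is $C$, and the exit, which has no outgoing edge, is $\cskip$. The edges are as follows, where $W$ is $\while B{C_0}$:
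\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\cskip;K \longrightarrow K &
(\cond B{C_1}{C_2});K \xrightarrow{\ B\ } C_1;K &
W;K \xrightarrow{\ B\ } C_0;W;K \\[1ex]
x:=E;K \xrightarrow{x:=E} K &
(\cond B{C_1}{C_2});K \xrightarrow{\neg B} C_2;K &
W;K \xrightarrow{\neg B} K .
\end{array}
\]
The edge from $W$ into its body is its \emph{entry edge}, and the edges from its body to $W$ are its \emph{back edges}. All edges other than back edges lead forwards in the program text.

An edge $e$ acts as a partial function on states. A skip edge is the identity, an assignment edge performs its assignment, and a guarded edge is the identity on the states satisfying its guard. At any vertex other than the exit, exactly one outgoing edge is defined on a given state. So each $D$ and $\sigma$ determine an \emph{execution}, which either ends at the exit or diverges. We write $\len(D,\sigma)\in\N\cup\{\infty\}$ for its number of steps. This is the usual small-step semantics, without the administrative skips left behind by assignments and finished loops.

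\section{Hoare logic and reverse Hoare logic}
\label{sec:logic}

\emph{Assertions} are first-order formulas over $\N$, in a language that includes the expressions and conditions. Entailment $P\models Q$ is semantic, and $\sem P$ is the set of states satisfying $P$. Let $\post(C)(P)$ be the set of final states of executions of $C$ from $\sem P$.

\begin{definition}[Validity]
Say that $C$ \emph{terminates on} $P$ if all its executions from $\sem P$ are finite.
\begin{itemize}
\item $\HT PCQ$ is valid in \PHL\ if $\post(C)(P)\subseteq\sem Q$, and in \THL\ if also $C$ terminates on $P$.
\item $\RT PCQ$ is valid in \TRHL\ if $\post(C)(P)\supseteq\sem Q$, and in \PRHL\ if either this holds or $C$ does not terminate on $P$.
\end{itemize}
\end{definition}

For an edge $e$, let $P^e$ be $P$ for a skip, $P\wedge B$ for a guard $B$, and $P[x'/x]\wedge x=E[x'/x]$ for an assignment $x:=E$, with $x'$ fresh. Let $\SP_eP$ be $\exists x'.P^e$ for an assignment and $P^e$ otherwise. Then $\sem{\SP_eP}=e(\sem P)$.

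Figure~\ref{fig:rules} gives the axiomatic systems. For a substitution $\theta=[t/z]$, write $\sigma\theta$ for $\sigma[z\mapsto\sem t\sigma]$, so that $\sigma\models P\theta$ iff $\sigma\theta\models P$. We shall use the following fact about (Sub).

\begin{figure}[t]
\small
\noindent\emph{Both kinds of triple}, written $\ET PCQ$:
\[
\frac{}{\ET P\cskip P}\ \text{(Skip)}
\qquad
\frac{}{\ET P{x:=E}{\SP_{x:=E}P}}
\qquad
\frac{\ET P{C_1}R\quad \ET R{C_2}Q}{\ET P{C_1;C_2}Q}
\]
\emph{Hoare triples}:
\begin{gather*}
\frac{P\models P'\quad\HT{P'}C{Q'}\quad Q'\models Q}{\HT PCQ}\ \text{(Cons)}
\qquad
\frac{\HT{P\wedge B}{C_1}Q\quad\HT{P\wedge\neg B}{C_2}Q}{\HT P{\cond B{C_1}{C_2}}Q}
\\[1ex]
\frac{\HT{P\wedge B}CP}{\HT P{\while BC}{P\wedge\neg B}}\ (\PHL)
\qquad
\frac{\HT{P\wedge B\wedge t=n}C{P\wedge t<n}}{\HT P{\while BC}{P\wedge\neg B}}\ (\THL)
\end{gather*}
\emph{Reverse triples}:
\begin{gather*}
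\frac{P'\models P\quad\RT{P'}C{Q'}\quad Q\models Q'}{\RT PCQ}\ \text{(Cons)}
\qquad
\frac{\RT{P_1}C{Q_1}\quad\RT{P_2}C{Q_2}}{\RT{P_1\vee P_2}C{Q_1\vee Q_2}}\ \text{(Disj)}
\\[1ex]
\frac{\RT PCQ}{\RT{P\theta}C{Q\theta}}\ \text{(Sub)}
\qquad
\frac{}{\RT{P\wedge\neg B}{\while BC}{P\wedge\neg B}}
\\[1ex]
\frac{\RT{P\wedge B}{C_1}Q}{\RT{P\wedge B}{\cond B{C_1}{C_2}}Q}
\qquad
\frac{\RT{P\wedge\neg B}{C_2}Q}{\RT{P\wedge\neg B}{\cond B{C_1}{C_2}}Q}
\\[1ex]
\frac{\RT{P\wedge B}CP}{\RT P{\while BC}{P\wedge\neg B}}\ (\PRHL)
\qquad
\frac{\RT{P\wedge B\wedge t<n}C{P\wedge t=n}\quad(n>0)}{\RT P{\while BC}{P\wedge\neg B}}\ (\TRHL)
\end{gather*}
\caption{Axiomatic rules. A rule marked with a logic belongs to that logic only. The variable $n$ is fresh. In (Sub), $\theta=[t/z]$ and neither $z$ nor any variable of $t$ occurs in $C$.}
\label{fig:rules}
\end{figure}

\begin{lemma}
\label{lem:sub}
Let $\theta=[t/z]$, and let $X\supseteq\var(D)$ be disjoint from $\{z\}\cup\var(t)$. Suppose that $\rho\models P$ and that $\rho$ agrees with $\tau\theta$ outside $X$. Then $\rho'=\rho[z\mapsto\tau(z)]$ satisfies $P\theta$ and agrees with $\tau$ outside $X$. The executions of $D$ from $\rho$ and $\rho'$ take the same edges, and if the first ends in $\tau\theta$ then the second ends in $\tau$.
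\end{lemma}

\begin{proof}
The agreement is immediate. It gives $\sem t\rho'=\sem t\tau=\rho(z)$, so $\rho'\theta=\rho$ and $\rho'\models P\theta$. The rest holds because $D$ neither reads nor writes $z$.
\end{proof}

\section{Cyclic proofs in Hoare logic and its reverse}
\label{sec:cyclic}

The cyclic rules are (Skip), (Cons) and (Sub) for both kinds of triple, (Disj) for reverse triples, and the following rules (Step), in which $D$ is not the exit and $x'$ does not occur in the conclusion:
\[
\frac{\HT{P^e}{D'}Q\ \text{ for every edge } e\colon D\to D'}{\HT PDQ}
\qquad\qquad
\frac{\RT{\SP_eP}{D'}Q\ \text{ for one edge } e\colon D\to D'}{\RT PDQ}
\]
For Hoare triples, (Sub) has the same form and side condition as in Figure~\ref{fig:rules}, except that $t$ may contain program variables when $z$ is not free in $Q$.

The rules (Step) collect the symbolic execution rules of~\cite[Figs.~5 and~6]{BLDO}. There, the reverse conditional rules repeat the guard in their conclusions; the two forms are interderivable by (Cons).

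\begin{remark}
\label{rem:fresh}
The assignment rules of~\cite{BLDO} all use $P^e$ rather than $\SP_eP$. Without the quantifier, the Hoare axiom proves the invalid triple $\HT{x=0}{x:=1}{x'=0\wedge x=1}$. Also, the cyclic reverse rules prove $\RT P{x:=1}Q$ only when $Q\models\forall x.P$, and so miss $\RT{x=0}{x:=1}{x=1}$.

In~\cite[Lemma~4.8]{BLDO}, a precondition $P$ is replaced by $P\wedge t=n$, with $n$ fresh, as if this were an entailment. The extra case of (Sub) justifies that step. We use it only to translate axiomatic \THL\ proofs.
\end{remark}

\begin{definition}[Pre-proof]
A \emph{pre-proof} of a triple is a finite graph of triples, rooted at that triple, in which each node is the conclusion of a cyclic rule whose premises are its successors. \emph{Paths} start at the root.
\end{definition}

To obtain a derivation tree with backlinks, choose a spanning tree and turn every other edge into a bud. Conversely, identify each bud with its companion.

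\begin{definition}[Trace]
\label{def:trace}
The \emph{watched assertion} of a Hoare triple is its precondition, and that of a reverse triple is its postcondition. At a rule application, a term $v$ is a \emph{precursor} of a term $u$ if
\begin{itemize}
\item $u=v\theta$, when the rule is (Sub);
\item $v=u[x'/x]$, when the rule is (Step) for an assignment to $x$ in a Hoare triple;
\item $v=u$, in all other cases.
\end{itemize}
Let $A_0,A_1,\dots$ be the watched assertions along a path. A \emph{trace} is a sequence of terms $(u_k)_{k\ge k_0}$, with $u_k$ occurring free in $A_k$, such that for each $k$ there is a precursor $v$ of $u_k$ for which either $u_{k+1}=v$, or $u_{k+1}<v$ is a conjunct of $A_{k+1}$. In the second case the trace \emph{progresses}. A path is \emph{progressing} if some trace on it progresses infinitely often.
\end{definition}

For the partial logics, \cite{BLDO} asks only that every infinite path use (Step) infinitely often. For \PRHL\ this is not enough.

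\begin{example}
\label{ex:unsound}
Let $W$ be $\while{0=0}{\cskip}$ and let $\bot$ be $0<0$. Writing each conclusion to the left of its premise, we have the cycle
\[
\RT\bot W\top \by{Step} \RT{\bot\wedge 0=0}{\cskip;W}\top
\by{Step} \RT{\bot\wedge0=0}W\top \by{Cons} \RT\bot W\top .
\]
This is a \PRHL\ proof according to~\cite[Definition~5.2]{BLDO}, and it uses none of our changes to the rules. But $W$ vacuously terminates on $\bot$, and $\post(W)(\bot)$ is empty. So the triple is invalid, and Theorem~5.5 of~\cite{BLDO} is false for \PRHL.

Requiring satisfiable preconditions would not suffice. The invalid triple
\[
\RT\top{\while{0<x}{x:=x-1}}{x=1}
\]
has a cycle of the same shape, since one iteration takes the precondition $\top$ to an assertion equivalent to $\top$.
\end{example}

\begin{remark}
\label{rem:trace}
Definition~4.2 of~\cite{BLDO} applies $\theta$ in the opposite direction at (Sub), and looks for the inequality in $A_k$ rather than $A_{k+1}$. On both points we follow Simpson; see also~\cite[Definition~3.2]{Das}. Definition~5.1 of~\cite{BLDO}, for reverse triples, has an unbound index and seeks progress in preconditions. Reading Definition~\ref{def:trace} in preconditions would be unsound for \TRHL, because the constant trace $0$ would progress around the first cycle of Example~\ref{ex:unsound}.
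\end{remark}

In the second cycle of Example~\ref{ex:unsound} there are arbitrarily long executions but no infinite one. To exclude this, we ask that a path certifying divergence follow a single execution.

\begin{definition}[Cyclic proof]
An infinite path $(\RT{P_k}{D_k}{Q_k})_{k\ge0}$ is \emph{anchored} if there is a finite set of variables $X\supseteq\var(D_0)$ such that no substitution used by (Sub) on the path mentions a variable of $X$, and $Q_k\models\exists!X.P_k$ for infinitely many $k$. Here $\exists!X$ means ``for exactly one tuple of values of $X$''.

A pre-proof is a \emph{cyclic proof} if every infinite path uses (Step) infinitely often and, in addition,
\begin{itemize}
\item for \THL\ and \TRHL, is progressing;
\item for \PRHL, is progressing or anchored.
\end{itemize}
\end{definition}

A total cyclic proof is thus still a partial one. For soundness, say that a state $\sigma$ \emph{refutes} $\HT PDQ$ if $\sigma\models P$ and the execution from $\sigma$ diverges or ends outside $\sem Q$. Say that $\sigma$ \emph{refutes} $\RT PDQ$ if $\sigma\models Q$ and $\sigma\notin\post(D)(P)$. In both cases $\sigma$ satisfies the watched assertion.

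\begin{lemma}
\label{lem:descent}
Suppose that $\sigma$ refutes the conclusion of a cyclic rule. Put $\sigma'=\sigma\theta$ at (Sub), put $\sigma'=\sigma[x'\mapsto\sigma(x),\,x\mapsto\sem E\sigma]$ at a (Step) for $x:=E$ in a Hoare triple, and put $\sigma'=\sigma$ otherwise. Then $\sigma'$ refutes some premise, and $\sem v\sigma'=\sem u\sigma$ whenever $v$ is a precursor of a term $u$ of the conclusion. For Hoare triples, the length of the execution drops by one at (Step), where $\infty-1=\infty$, and is otherwise unchanged.
\end{lemma}

\begin{proof}
The claim about precursors follows from the choice of $\sigma'$. The conclusion of (Skip) cannot be refuted, and (Cons) and (Disj) are immediate.

\proofcase{(Step)} For a Hoare triple, let $e$ be the first edge taken from $\sigma$. Then $\sigma'\models P^e$, and $\sigma'$ differs from $e(\sigma)$ at most at $x'$, which occurs in neither $D'$ nor $Q$. So $\sigma'$ refutes the premise for $e$. For a reverse triple, use $\post(D')(\SP_eP)\subseteq\post(D)(P)$.

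\proofcase{(Sub)} For a Hoare triple, $\sigma\theta\models P$, and the executions from $\sigma$ and $\sigma\theta$ differ only at $z$. If the first ends in $\tau\not\models Q\theta$, the second ends in $\tau[z\mapsto\sem t\sigma]$. This state falsifies $Q$, because either $\sem t\sigma=\sem t\tau$ or $z$ is not free in $Q$. For a reverse triple, $\sigma\theta\models Q$. If $\sigma\theta$ were in $\post(D)(P)$, Lemma~\ref{lem:sub} with $X=\var(D)$ would put $\sigma$ in $\post(D)(P\theta)$.
\end{proof}

\begin{theorem}[Soundness]
\label{thm:sound}
In each of the four logics, a triple with a cyclic proof is valid.
\end{theorem}

\begin{proof}
An invalid triple is refuted by some state $\sigma_0$. Iterating Lemma~\ref{lem:descent} gives an infinite path of triples $\ET{P_k}{D_k}{Q_k}$ refuted by states $\sigma_k$. Along any trace, the numbers $\sem{u_k}\sigma_k$ never increase, and they decrease whenever the trace progresses. Hence the path is not progressing, which settles \THL\ and \TRHL.

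For \PHL, we can choose $\sigma_0$ with a finite execution. Its length then bounds the number of uses of (Step) on the path, a contradiction.

For \PRHL, the path must be anchored, say by $X$. Put
\[
T_k=\{\len(D_k,\rho)\mid \rho\models P_k\text{ and $\rho$ agrees with $\sigma_k$ outside }X\}.
\]
Invalidity gives $T_0\subseteq\N$. We have $T_{k+1}\subseteq T_k$ at (Cons) and (Disj), and also at (Sub) by Lemma~\ref{lem:sub}. At (Step) we have $1+T_{k+1}\subseteq T_k$, because each state in $\sem{\SP_eP_k}$ has a predecessor in $\sem{P_k}$ that agrees with it outside $X$. Since $\sigma_k\models Q_k$, infinitely many $T_k$ are singletons. Their elements are natural numbers that never increase and decrease across every (Step), again a contradiction.
\end{proof}

\section{Cyclic proofs from annotated programs}
\label{sec:complete}

We first show how to read a control-flow graph as a pre-proof, and then supply the annotations.

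\begin{definition}[Annotation]
An \emph{annotation} of $C$ gives each vertex $D$ a triple $\ET{P_D}D{Q_D}$, all of the same kind. It gives each edge $e\colon D\to D'$ an assertion $\delta_e$, by default $\top$, and a substitution $\theta_e$ that (Sub) may apply to the triple at $D'$, by default the identity. Writing $P_e=P_{D'}\theta_e$ and $Q_e=Q_{D'}\theta_e$, we require
\[
\begin{array}{l@{\qquad}l@{\qquad}l@{\qquad}l}
\text{for Hoare triples:} & P_\cskip\models Q_\cskip, & P_D^e\models P_e\wedge\delta_e, & \bigvee_e Q_e\models Q_D;\\[1ex]
\text{for reverse triples:} & Q_\cskip\models P_\cskip, & P_e\models\SP_eP_D, & Q_D\models\bigvee_e(Q_e\wedge\delta_e).
\end{array}
\]
Here $D$ ranges over the vertices other than the exit, and $e$ over the edges leaving $D$. The variable $x'$ is fresh for all the triples and substitutions, but may occur in $\delta_e$.
\end{definition}

Since $P_D^e\models P_e$ iff $\SP_eP_D\models P_e$, the two rows are converse to each other when every $\delta_e$ is $\top$. For a term $u$, let $u^e$ be $u[x'/x]$ if $e$ assigns to $x$ and the triples are Hoare triples, and $u$ otherwise.

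\begin{lemma}
\label{lem:graph}
An annotation of $C$ yields a pre-proof of $\ET{P_C}C{Q_C}$ with the following properties.
\begin{enumerate}
\item[(a)] Each infinite path follows an infinite walk in the control-flow graph. It visits the triple of each vertex on the walk, and for each edge $e$ it uses (Step) once and (Sub) only with $\theta_e$.
\item[(b)] Let $e\colon D\to D'$, and let $u$ and $v$ occur free in the watched assertions at $D$ and $D'$ respectively. A trace can pass from $u$ to $v$ along $e$ if $v\theta_e=u^e$. It can pass with progress if $\delta_e$ is $v\theta_e<u^e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Close the triple at the exit by (Cons) and (Skip). Join the triple at any other vertex to those at its successors by
\begin{align*}
\HT{P_D}D{Q_D} &\by{Step} \HT{P_D^e}{D'}{Q_D} \by{Cons} \HT{P_e\wedge\delta_e}{D'}{Q_e}\\
&\by{Cons} \HT{P_e}{D'}{Q_e} \by{Sub} \HT{P_{D'}}{D'}{Q_{D'}}
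\intertext{or by}
\RT{P_D}D{Q_D} &\by{Cons, Disj} \RT{P_D}D{Q_e\wedge\delta_e} \by{Step} \RT{\SP_eP_D}{D'}{Q_e\wedge\delta_e}\\
&\by{Cons} \RT{P_e}{D'}{Q_e} \by{Sub} \RT{P_{D'}}{D'}{Q_{D'}}.
\end{align*}
In both cases the first arrow branches over the edges $e$ leaving $D$. We omit (Disj) if there is only one, and (Sub) if $\theta_e$ is the identity. This gives (a). For (b), follow $u$ to $u^e$, take the term $v\theta_e$ at the first node where $\delta_e$ is displayed, and pass to its precursor $v$ at (Sub).
\end{proof}

\subsection{Completeness with respect to provability}

\begin{theorem}[Relative completeness]
\label{thm:translate}
In each of the four logics, an axiomatically provable triple has a cyclic proof.
\end{theorem}

\begin{proof}
Fix a derivation of $\ET PCQ$.

\proofcase{\PHL\ and \THL} Each skip, assignment, conditional or loop in $C$ is introduced by exactly one rule application. At its vertex $D$, let $P_D$ be the precondition of the conclusion of that application. Put $P_\cskip=Q$ at the exit, and $Q_D=Q$ everywhere. For \THL, let $t_W$ and $n_W$ be the measure and fresh variable of the loop $W$, renamed so that the $n_W$ are distinct and occur in neither $C$ nor $Q$. Put $\theta_e=[t_W/n_W]$ on the entry edge of $W$, and $\delta_e=(t_W<n_W)$ on its back edges.

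This is an annotation. Indeed, by induction on a subderivation of $\HT A{C_0}Z$, the assertion $A$ entails the precondition at the first vertex of $C_0$, the edges within $C_0$ satisfy $P_D^e\models P_e\wedge\delta_e$, and the edges leaving $C_0$ satisfy $P_D^e\models Z$. Only the total loop rule needs comment. If its invariant is $I$, then $I\wedge B\models(I\wedge B\wedge t_W=n_W)[t_W/n_W]$ takes care of the entry edge. The postcondition $I\wedge t_W<n_W$ of its premise is just what the back edges require. So Lemma~\ref{lem:graph} and (Cons) give a pre-proof of $\HT PCQ$, which by (a) is a cyclic proof in \PHL.

For \THL, conjoin all the equations $t_W=t_W$ and $n_W=n_W$ to every $P_D$, so that these terms occur there. Any infinite walk takes back edges infinitely often. Choose an outermost loop $W$ whose back edges it takes infinitely often. Leaving $W$ and returning requires a back edge of an enclosing loop, so the walk eventually stays in $W$. From then on, follow $t_W$ at the vertex of $W$ and $n_W$ throughout its body. By (b) this is a trace, and it progresses on every back edge of $W$.

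\proofcase{\PRHL\ and \TRHL} Call an execution or walk \emph{flat} if it takes no entry edge. Every reverse rule of Figure~\ref{fig:rules} preserves the following property: each state satisfying the postcondition ends a flat execution from a state satisfying the precondition. For the three loop rules, a state satisfying $P\wedge\neg B$ is reached from itself by leaving the loop at once. For (Sub), use Lemma~\ref{lem:sub}. Sequencing concatenates executions, the conditional rules prefix a guarded edge, and the other rules are immediate.

There are finitely many flat walks $e_1\cdots e_j$ from $C$ to the exit, and at least one. For each, (Step) and (Skip) derive $\RT PC{\SP_{e_j}\cdots\SP_{e_1}P}$. We have just shown that $Q$ entails the disjunction of these postconditions. So (Disj) and (Cons) complete a proof of $\RT PCQ$ with no infinite paths.
\end{proof}

\begin{remark}
The last case shows that the axiomatic reverse systems, as printed in~\cite{BLDO}, cannot prove the valid triple $\RT{x=1}{\while{0<x}{x:=0}}{x=0}$. Theorem~3.8 there, and the accompanying conjecture, therefore need stronger loop rules, such as those of~\cite{dVK,OHearn} in the total case. For expressive languages, the next theorem extends Theorem~\ref{thm:translate} to every sound choice of axiomatic rules.
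\end{remark}

\subsection{Completeness with respect to validity}

Call the assertion language \emph{expressive} if it contains $+$ and $\times$, and every function $\N^k\to\N$ that it defines is given by a term in its arguments. Any language containing $+$ and $\times$ can be made expressive by naming its definable functions, which adds no definable sets. A hypothesis of this kind is customary when termination measures must be terms~\cite{ABO}.

\begin{theorem}[Completeness for expressive languages]
\label{thm:complete}
If the assertion language is expressive, then in each of the four logics every valid triple has a cyclic proof.
\end{theorem}

\begin{proof}
Let $\ET PCQ$ be valid. Let $X$ consist of $\var(C)$ and the free variables of $P$, and choose a variable $h\notin X$. Number the edges of the graph of $C$ as $1,\dots,m$. Every positive integer is uniquely $mj+e$ with $j\ge0$ and $1\le e\le m$, so we can define sets of states recursively by
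\[
\Sigma_0=\sem P,\qquad \Sigma_{mj+e}=e(\Sigma_j).
\]
Thus $j$ codes a sequence of edges, not necessarily a walk, and $\Sigma_j$ is the image of $\sem P$ under it. Only the finitely many variables in $X$ matter here. By G\"odel's coding of finite sequences and expressiveness, we therefore have:
\begin{itemize}
\item an assertion $S$ over $X\cup\{h\}$ such that $\sigma\models S$ iff $\sigma\in\Sigma_{\sigma(h)}$;
\item terms $r_D$ over $X$ whose value in $\sigma$ is $1+\len(D,\sigma)$, or $0$ if this is infinite;
\item terms $q_D$ over $X\cup\{h\}$ whose value in $\tau$ is $1$ plus the least length of an execution of $D$ that starts in $\Sigma_{\tau(h)}$ and ends in $\tau$, or $0$ if there is none.
\end{itemize}
Put
\[
P_D=S,\qquad Q_D=(0<q_D),\qquad \theta_e=[mh+e\,/\,h].
\]
Then $Q_D$ defines $\post(D)(S)$, and we have the equivalences
\begin{equation}
\label{eq:exact}
P_\cskip\equiv Q_\cskip,\qquad \SP_eP_D\equiv P_e,\qquad \textstyle\bigvee_eQ_e\equiv Q_D .
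\end{equation}
The first is clear, and the second is the definition of $\Sigma_{mj+e}$. The third says that an execution of $D$ from $\Sigma_j$ consists of an edge $e\colon D\to D'$ followed by an execution of $D'$ from $\Sigma_{mj+e}$.

So we have an annotation for both kinds of triple. Apply Lemma~\ref{lem:graph}, and then (Sub) with $[0/h]$. The resulting triple has a precondition equivalent to $P$ and a postcondition defining $\post(C)(P)$. Whenever the appropriate inclusion between $\post(C)(P)$ and $\sem Q$ holds, (Cons) gives a pre-proof of $\ET PCQ$. This settles \PHL.

\proofcase{\THL} Strengthen $P_D$ to $S\wedge0<r_D$, and put $\delta_e=(r_{D'}<r_D^e)$. This is still an annotation, because taking a step of a finite execution leaves a shorter finite execution. The final (Cons) still applies because $C$ terminates on $P$. By Lemma~\ref{lem:graph}(b), the terms $r_D$ give a trace that progresses on every edge.

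\proofcase{\TRHL} Put $\delta_e=(q_{D'}\theta_e<q_D)$. This is still an annotation: if $\tau\models Q_D$, then $\tau\models Q_e\wedge\delta_e$ for the first edge $e$ of a shortest execution of $D$ from $\Sigma_{\tau(h)}$ to $\tau$. By Lemma~\ref{lem:graph}(b), the terms $q_D$ give a trace that progresses on every edge.

\proofcase{\PRHL} If $C$ terminates on $P$, use the proof for \TRHL. Otherwise $C$ diverges from some $\sigma_0\models P$. By (Cons), we may replace $P$ with $\bigwedge_{x\in X}x=\sigma_0(x)$. Each $\Sigma_j$ then allows at most one tuple of values for $X$. Keep $P_D=S$ and $\theta_e$ as above, but put
\[
Q_D=\exists X.\,(S\wedge r_D=0),
\]
which says that $D$ diverges from a state in the set coded by $h$. This is an annotation for reverse triples: $Q_\cskip$ is unsatisfiable, the second equivalence in~\eqref{eq:exact} is unchanged, and $Q_D\models\bigvee_eQ_e$ because a divergent execution remains divergent after its first edge. Moreover $Q_C[0/h]$ is true, so (Sub) and (Cons) give $\RT PCQ$. Finally, $Q_D\models\exists!X.S$ at every vertex, and the substitutions mention only $h$. Hence every infinite path is anchored by $X$.
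\end{proof}

Theorems~\ref{thm:sound}, \ref{thm:translate} and~\ref{thm:complete} together prove Theorem~\ref{thm:main}.

\section{Conclusions and future work}
\label{sec:conc}

With the corrections listed in Section~\ref{sec:intro}, the four cyclic systems share one lemma for soundness and one construction of cycles for completeness. Given an expressive assertion language, the equivalences~\eqref{eq:exact} replace both the proof translations and the appeals to the completeness theorems of Cook~\cite{Cook} and of de Vries and Koutavas~\cite{dVK}.

Most of the ingredients are old. The four systems and their pairing are due to~\cite{BLDO}, as is the idea of tracing a loop measure through a variable that records it. Annotated flowcharts are Floyd's~\cite{Floyd}, the use of definable strongest postconditions is Cook's~\cite{Cook}, and padding assertions with equations $u=u$ appears in~\cite{Das}. Closest in method are Brotherston, Bornat and Calcagno~\cite{BBC}, who obtain relative completeness of cyclic termination proofs from weakest preconditions at program points, and Tsukada and Unno~\cite{TU}, who relate labelled program unwindings to cyclic proofs of safety. Our variable $h$ is a history variable in the spirit of Owicki~\cite{Owicki}, and the sets $\Sigma_j$ refine the assertions indexed by iteration counts in~\cite{dVK,OHearn}. What we add is that indexing by the whole sequence of edges makes the annotation exact even where control flow merges, so that it can be read in either direction.

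The difficulty of establishing divergence with reverse triples is known from work of Raad, Vanegue and O'Hearn~\cite{RVO}, although we have not seen Example~\ref{ex:unsound} or the anchoring condition elsewhere. Oda~\cite{Oda} gives a sound and relatively complete cyclic system for a different logic that is also called partial reverse Hoare logic. There, \emph{every} initial state leading to $Q$ must satisfy $P$, and our counterexample does not apply.

Two questions seem natural. Our condition for \PRHL\ still uses progressing traces, and one may ask for a sound and complete condition that avoids them. One may also ask how to adapt anchoring to nondeterministic programs, since our use of it relies on each state having a single execution.

\end{document}
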